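# Limits of Separability in Context-Based Dynamic Pricing with Price-Dependent Feature Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bu, Simchi-Levi and Wang obtain regret $\widetilde O(T^{3/4})$, with constants polynomial in $n$, when demand is a sum of Lipschitz effects of the price and of $n$ independent scalar features. We ask how far this guarantee extends. In our model, expected demand is the average of $n$ bounded Lipschitz functions, each of the price and one scalar feature, and the features may be dependent. For $n\le2$, the minimax regret is $\widetilde\Theta(T^{3/4})$. For $3\le n\le T^{1/128}$, it is at least of order
$$\frac{T^{3/4}}{n\log T}\exp\Big(\tfrac1{12}\sqrt{\log(n-1)\log T}\Big).$$
Three features therefore rule out $\widetilde O(T^{3/4})$, and every guarantee polynomial in $n$ has a horizon exponent strictly above $3/4$. For fixed $n\ge3$ and uniformly arriving products with random feature ranks, we also find the catalog size at which additivity starts to reduce regret, including the exact constant in its $\sqrt{\log T}$ exponent. We prove no matching upper bound over all context distributions for $n\ge3$.

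*Key words:* separable model, dynamic pricing, dependent features, regret lower bound

## 1. Introduction

A retailer that describes its products by many features cannot learn an unrestricted demand function. Bu, Simchi-Levi and Wang (henceforth BSW) address this difficulty through separability. Their Appendix D studies the demand $f(p)+\sum_i g_i(x(i))$ with independent feature groups. For scalar features and Lipschitz effects, their Theorem EC.4 gives regret $\widetilde O(T^{3/4})$, and the constants in its proof are polynomial in the number of features.

Two of these assumptions are restrictive. Attributes such as storage and time since release are correlated. Each can also change the response to price, as the feature does in the robustness experiment of BSW (their Section 6.4).

A natural remedy keeps the features separate from one another, but lets each interact with the price. With one feature, the optimal regret is $\widetilde\Theta(T^{3/4})$ (Slivkins 2011). Additive regression suggests that further features should cost only a polynomial factor, so that the BSW guarantee would survive. We show that it survives for two features and fails from three on.

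### 1.1. Model and Research Questions

In period $t$, the seller observes $x_t\in[0,1]^n$, drawn i.i.d. from an unknown distribution $\mathcal P$. The seller charges $p_t\in[1,2]$ and observes
$$D_t=F(p_t,x_t)+\varepsilon_t,\qquad F(p,x)=\frac1n\sum_{i=1}^n g_i(p,x(i)).\tag{1}$$
The functions $g_i$ are *admissible* if they are bounded by one in absolute value and are 1-Lipschitz in each argument. The noises are i.i.d., mean-zero and 1-sub-Gaussian.

The loss in period $t$ is $\max_p pF(p,x_t)-p_tF(p_t,x_t)$, and regret is the expected total loss over $T$ periods. We use three minimax quantities:

- $R_n^*(T)$ is the minimax regret over admissible functions, context distributions and noise distributions.
- $R^*(T;\mathcal P)$ is the minimax regret when $\mathcal P$ is fixed and known.
- $L^*(T;\mathcal P)$ is the minimax *terminal loss*, the expected loss in period $T+1$ after $T$ periods of free experimentation. It measures the first phase of an exploration-then-exploitation policy.

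Our main question is: *can the regret in model (1) be bounded by $T^{3/4}$ times a polynomial in $n$ and $\log T$?* We also ask whether any obstruction occurs for typical product catalogs.

### 1.2. Main Results and Contributions

Table 1 summarizes the results. We write $\Lambda=\sqrt{\log T}$ and $a=\sqrt{\tfrac12\log(n-1)}$.

**Table 1. Regret with scalar features and Lipschitz effects**

| Source | Setting | Regret |
|---|---|---|
| BSW | Separate price effect, independent features | $\mathrm{poly}(n)\,\widetilde O(T^{3/4})$ |
| Theorem 1 | Model (1), $n\le2$ | $\widetilde\Theta(T^{3/4})$ |
| Theorem 2 | Model (1), $3\le n\le T^{1/128}$ | $\Omega\big(T^{3/4}e^{\Lambda\sqrt{\log(n-1)}/12}/(n\log T)\big)$ |
| Theorem 3 | Model (1), fixed $n\ge3$, random catalog of size $T^{1/4}e^{(3a/4+o(1))\Lambda}$ | $T^{3/4}e^{(a/4+o(1))\Lambda}$ |

**Three or more features.** A guarantee $O(n^\kappa T^{3/4+\epsilon})$ requires $\epsilon\ge1/(576(\kappa+1))$. One must give up either the one-feature exponent or polynomial dependence on $n$.

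**Random catalogs.** Up to the catalog size in the last row, treating the products as unrelated is optimal within a factor $e^{o(\Lambda)}$. If the constant $3a/4$ is increased, this is no longer true. We also determine the terminal loss on this scale. It rises with the catalog size and then falls.

**Highlights of technical contributions.** We construct additive functions that equal one at a single product and vanish at all others, although their components are much flatter than the spacing of products would suggest. Raising one component disturbs nearby products. Each disturbance can be cancelled using the other $n-1$ features, which creates more disturbances, each smaller by a factor $n-1$. Balancing this decay against the growing number of disturbances produces $\sqrt{\log(n-1)\log T}$. With two features there is no decay.

### 1.3. Literature Review

**Dynamic pricing with demand learning.** BSW is the closest work. Gong and Zhang (2025) improve the dimension dependence for a linear contextual effect. Gong et al. (2026) obtain minimax rates for a semiparametric model with multimodal revenue. These models do not contain several nonparametric price–feature interactions.

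**Additive models and bandits.** Stone (1985) showed that additive regression attains the univariate rate. Cai and Pu (2022) obtain the univariate exponent for additive bandits without contexts. Wang et al. (2025) study additive contextual bandits with finitely many arms, under density and compatibility conditions. We know of no earlier lower bound that excludes $\mathrm{poly}(n,\log T)\,T^{3/4}$ for (1).

**Related techniques.** Du et al. (2020) and Lattimore et al. (2020) show that nearly orthogonal dense features amplify misspecification. Our instances show a related effect in a correctly specified model with three components. Kelner et al. (2023, Appendix E) approximate one sparse vector by others in Euclidean norm. Alternating, decaying vectors on trees appear in the study of sparse matrices by Guruswami et al. (2022).

We also use ideas from the needle argument of Auer et al. (2002), high-girth constructions (Erdős and Sachs 1963), greedy spanners (Althöfer et al. 1993), backfitting (Buja et al. 1989), and local-to-global correlation (Barak et al. 2011). Our algorithm is an auxiliary tool. It combines staged elimination (Auer 2002), optimal linear estimation (Donoho 1994), and a count akin to the star number of Hanneke and Yang (2015).

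### 1.4. Structure and Notations

Sections 2, 3 and 4 treat two features, more features and random catalogs. Sections 5 and 6 discuss the results, and the appendices contain the proofs. Throughout, $b=n-1$, $[m]=\{1,\dots,m\}$, and $T$ is sufficiently large. A tilde hides powers of $\log T$.

## 2. Model with at Most Two Features

**Theorem 1.** *For $n\le2$, $R_n^*(T)=\widetilde\Theta(T^{3/4})$.*

The two lemmas behind this theorem hold for every $n$ and are reused later.

### 2.1. Algorithm and Regret Upper Bound

Let $\mathcal H$ consist of the functions $H(x)=\frac1n\sum_i y_i(x(i))$ with $|y_i|\le1$ and $y_i$ 1-Lipschitz. Put $\beta=\sqrt{8\log T}$. The *width* of $x$ given a list of contexts is
$$W(x\mid z_1,\dots,z_m)=\min_{c\in\mathbb R^m}\Big\{\sup_{H\in\mathcal H}\Big|H(x)-\sum_sc_sH(z_s)\Big|+\beta\|c\|_2\Big\}.\tag{2}$$
We call the supremum the *bias* of $c$ at $x$. A list, possibly with repetitions, is *$r$-isolated* if every entry has width greater than $r$ given the other entries.

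**Algorithm 1** (input $Q\in[1,T]$). Set $\rho=(Q/T)^{1/3}$, $K=\lceil1/\rho\rceil$ and $J=\lfloor\log_2K\rfloor+1$. For every $x$, initialize $\mathcal A(x)$ as the midpoints of $K$ equal price segments. Run stages $j=1,2,\dots$ until time $T$:

1. Set $\mathcal U(x)=\mathcal A(x)$ for every $x$.
2. Run $J$ phases of $m_j=\lceil2^jT\rho\rceil$ periods each.
   - During a phase, draw $p_t$ uniformly from $\mathcal U(x_t)$, or from $\mathcal A(x_t)$ if the former is empty.
   - After the phase, for each $x$ and $p\in\mathcal U(x)$, compute the width of $x$ given the contexts at which $p$ was charged in that phase. If it is at most $2^{-j}$, remove $p$ from $\mathcal U(x)$ and set $\hat F(p,x)=\sum_sc_sD_s$, using the least-norm minimizer in (2).
3. For every $x$ with $\mathcal U(x)=\emptyset$, retain the prices in $\mathcal A(x)$ whose estimated revenue is within $4\cdot2^{-j}$ of the largest.

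The sets need only be evaluated at contexts that arrive.

**Lemma 1.** *Suppose that, for every $r\in[\rho,1]$, every $r$-isolated list in the support of $\mathcal P$ has length at most $Q\beta^2/r^2$. Then Algorithm 1 has regret $\widetilde O(Q^{1/3}T^{2/3})$.*

For two features, short cycles in a bipartite graph allow $Q=T^{1/4}\log^4T$.

### 2.2. Regret Lower Bound

An *$(M,w,B)$-needle family* for $\mathcal P$ consists of functions $F^e(x)=\frac1n\sum_iy_i^e(x(i))$, $e\in[M]$, with three properties:

1. Almost surely, all $F^e(x)$ lie in $[0,1]$ and at most one is nonzero. Moreover, $\mathcal P(F^e=1)\ge1/(4M)$ for each $e$.
2. Each $y_i^e$ is bounded by $B$ in absolute value and is $(B/w)$-Lipschitz.
3. There is a partition of $[0,1]$ into at most $T$ intervals such that, for each $i$ and each interval, at most $1/w$ of the functions $y_i^e$ are not identically zero there.

**Lemma 2.** *Suppose such a family exists, with $n\le T$, $B\ge1$, $1/T\le w\le1/4$ and $w^3T\le M$. Then, for an absolute constant $c>0$,*
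$$R^*(T;\mathcal P)\ge\frac{cTw}{B\log T},\qquad L^*(T;\mathcal P)\ge\frac{cw}{B\log T}.$$

## 3. Model with Three or More Features

### 3.1. Regret Lower Bound

**Theorem 2.** *There are absolute constants $c,T_0>0$ such that, for $T\ge T_0$ and $3\le n\le T^{1/128}$,*
$$R_n^*(T)\ge\frac{c\,T^{3/4}}{n\log T}\exp\Big(\tfrac1{12}\sqrt{\log(n-1)\log T}\Big).$$
*The bound holds even if $\mathcal P$ is known.*

**Corollary 1.** *If $\kappa\ge0$ and $R_n^*(T)\le Cn^\kappa T^{3/4+\epsilon}$ for all $n$ and $T$, then $\epsilon\ge1/(576(\kappa+1))$.*

To see this, take $n=\lfloor T^\nu\rfloor$ with $\sqrt\nu=1/(24(\kappa+1))$. As $T\to\infty$, Theorem 2 gives $\epsilon\ge\sqrt\nu/12-(\kappa+1)\nu$, which is the stated value.

### 3.2. Construction of the Hard Instances

Contexts will be the edges of an $n$-partite hypergraph, and its vertices will be intervals of feature values. Each edge has one vertex in each part. Distances and cycles refer to the bipartite incidence graph of vertices and edges.

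**Lemma 3.** *Let $h\ge2$, $\Delta=b^h$ and $N=(n\Delta)^{2h+2}$. There is an $n$-partite hypergraph with parts of size $N$, degrees at most $\Delta$, at least $\Delta N/2$ edges, and no cycle of length at most $4h+4$.*

Fix an edge $e$. Give a vertex at distance $2l+1$ from $e$ the value $(-1/b)^l$, for $0\le l\le h$, and give every other vertex the value zero. By the cycle condition, an edge at positive distance at most $2h+2$ has exactly one vertex closer to $e$. Hence the values on an edge $f$ sum to
$$\begin{cases}n,&f=e,\\(-1/b)^h,&\operatorname{dist}(e,f)=2h+2,\\0,&\text{otherwise.}\end{cases}\tag{3}$$

The remaining errors have size $1/\Delta$. If the edges through a vertex are spread across its interval, these errors can be removed one at a time without changing the order of the Lipschitz constant. We obtain about $\Delta$ times as many needles as one feature allows.

## 4. Model with a Random Catalog

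We now show that the obstruction does not require a specially designed catalog. Consider $S$ products with features $x^e(i)=\pi_i(e)/S$, where $\pi_1,\dots,\pi_n$ are independent uniform permutations of $[S]$. Equivalently, draw independent continuous attributes and replace them by their empirical quantiles. The catalog is drawn once, and $\mathcal P_S$ is uniform on it. The worst-case demand function may depend on the catalog.

Learning each product separately gives regret $\widetilde O(S^{1/3}T^{2/3})$. The next theorem identifies when additivity improves on this benchmark.

**Theorem 3.** *Fix $n\ge3$ and $u>0$. Let $S=T^{1/4}e^{(u+o(1))\Lambda}$ be a power of two. With probability tending to one over the catalog:*

*(a) If $u\le3a/4$, then $R^*(T;\mathcal P_S)=S^{1/3}T^{2/3}e^{o(\Lambda)}$.*

*(b) If $u>3a/4$, then $R^*(T;\mathcal P_S)\le S^{1/3}T^{2/3}e^{-\epsilon\Lambda}$ for some $\epsilon=\epsilon(n,u)>0$.*

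*(c) $L^*(T;\mathcal P_S)=T^{-1/4}e^{(\psi(u)+o(1))\Lambda}$, where $\psi(u)=\min\{u/3,(a-u)_+\}$.*

Taking $u=3a/4$ improves the constant of Theorem 2 for fixed $n\ge3$:
$$R_n^*(T)\ge T^{3/4}\exp\Big((1-o(1))\sqrt{\tfrac1{32}\log(n-1)\log T}\Big).$$

### 4.1. Regret Upper Bound

Above the threshold, one product's demand can be recovered from the others.

**Lemma 4.** *In the setting of Theorem 3, fix $a'>a$ and put $A=e^{a'\Lambda}$. There is $C=C(n)$ such that, for every sufficiently small fixed $\theta>0$, the following hold with probability tending to one.*

*(a) Every product has weights $c\in\mathbb R^S$ with bias at most $C\Lambda A/S$ and $\|c\|_2\le CA^{-1/2}$.*

*(b) Every set $\Omega$ of at least $Se^{-\theta^2\Lambda}$ products contains a product that has weights, supported on the other products of $\Omega$, with bias at most $e^{C\theta\Lambda}A/S$ and $\|c\|_2\le e^{C\theta\Lambda}A^{-1/2}$.*

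Part (b) is needed because a policy with low regret tests a price only on the products for which that price remains competitive.

### 4.2. Regret Lower Bound

Fix $a'\in(0,a)$. Put $A=e^{a'\Lambda}$, $\Delta_l=Ab^{1-l}$ and $h=\min\{l:\Delta_l\le1\}$. Let $\tau_l(z)=(1-|z|/\Delta_l)_+$.

A *walk* of length $l$ from $e$ is a sequence $e=f_0,i_1,f_1,\dots,i_l,f_l$ of products and features, in which consecutive features differ and
$$0<|\pi_{i_s}(f_s)-\pi_{i_s}(f_{s-1})|<\Delta_s\qquad(1\le s\le l).$$
No walk has length $h$. The weight of a walk is
$$\omega=(-1/b)^l\prod_{s=1}^l\tau_s\big(\pi_{i_s}(f_s)-\pi_{i_s}(f_{s-1})\big).$$
Define
$$y_i^e(z/S)=\sum_{l=0}^{h-1}\ \sum_{\substack{\text{walks of length }l\text{ from }e\\ i_l\ne i}}\omega\,\tau_{l+1}\big(z-\pi_i(f_l)\big),\tag{4}$$
where the restriction $i_l\ne i$ is void for $l=0$. Different walks can meet, and the next lemma controls how many do.

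**Lemma 5.** *There is a constant $B_0$ such that, with probability tending to one, at least half of the products $e$ have the following property. For all $l,i,z$, at most $B_0$ walks of length $l$ from $e$ satisfy $i_l\ne i$ and $|\pi_i(f_l)-z|\le A$.*

## 5. Discussions

**Dependence alone is harmless.** Our lower bounds concern the enlarged model (1) and do not contradict BSW. If $F$ in (1) also has the form $f(p)+g(x)$, regret $\widetilde O(\sqrt n\,T^{3/4})$ is attainable for every $\mathcal P$.

Indeed, their exploration phase estimates $f(p)-f(1)$ on a grid to accuracy $\widetilde O(T^{-1/4})$. Spend another $T^{3/4}$ periods at price one, and regress on $T^{1/4}$ bin indicators per feature. For a bounded regression function and bounded noise variance, truncated least squares with $k$ regressors and $m$ samples has mean squared error at most $O(k\log m/m)$ plus eight times the squared approximation error, under any design (Györfi et al. 2002, Theorem 11.3). Thus $F(1,\cdot)$ is estimated with $L^2$ error $\widetilde O(\sqrt n\,T^{-1/4})$, and greedy pricing gives the claim.

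**More products can make learning easier.** The exponent $\psi$ peaks at $u=3a/4$ and returns to zero at $u=a$. Each added product brings a price to learn, but also a constraint on the additive components. Past the peak, the constraints dominate.

## 6. Concluding Remarks

The $\widetilde O(T^{3/4})$ guarantee extends to two dependent features that interact with price, but not to three. Its exponent cannot be retained by any bound polynomial in the number of features.

Two gaps remain. We have not determined the worst-case regret for $n\ge3$. For random catalogs above the threshold, we have determined the second-order exponent of the terminal loss, but not that of cumulative regret.

## References

Althöfer I, Das G, Dobkin D, Joseph D, Soares J (1993) On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9.

Auer P (2002) Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.

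Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.

Barak B, Raghavendra P, Steurer D (2011) Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

Bu J, Simchi-Levi D, Wang C. Context-based dynamic pricing with separable demand models. Manuscript submitted to *Management Science*.

Buja A, Hastie T, Tibshirani R (1989) Linear smoothers and additive models. *Ann. Statist.* 17.

Cai TT, Pu H (2022) Stochastic continuum-armed bandits with additive models: Minimax regrets and adaptive algorithm. *Ann. Statist.* 50.

Donoho DL (1994) Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Du SS, Kakade SM, Wang R, Yang LF (2020) Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Erdős P, Sachs H (1963) Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle* 12.

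Gong X, Zhang J (2025) Parameter-adaptive dynamic pricing. arXiv:2503.00929.

Gong X, Zhang Z, Miao Z, Zhang J (2026) Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

Guruswami V, Manohar P, Mosheiff J (2022) $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. *CCC*.

Györfi L, Kohler M, Krzyżak A, Walk H (2002) *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hanneke S, Yang L (2015) Minimax analysis of active learning. *JMLR* 16.

Kelner J, Koehler F, Meka R, Rohatgi D (2023) Feature adaptation for sparse linear regression. arXiv:2305.16892.

Lattimore T, Szepesvári C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Mackey L, Jordan MI, Chen RY, Farrell B, Tropp JA (2014) Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42.

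Slivkins A (2011) Contextual bandits with similarity information. *COLT*.

Stone CJ (1985) Additive regression and other nonparametric models. *Ann. Statist.* 13.

Wang W, Zhang Q, Zhang X (2025) SPARKLE: A nonparametric approach for online decision-making with high-dimensional covariates. arXiv:2503.16941.

## Appendix A. Proofs for Statements in Section 2

### A.1. Proof for Lemma 1

Every completed stage has $r=2^{-j}\ge\rho$. Say that it *fails at $x$* if $\mathcal U(x)\ne\emptyset$ at its end.

Condition on the history before a phase. Its $m_j$ context–price pairs are exchangeable with a fresh pair generated by the same rule. For each price, the entries with leave-one-out width above $r$ form an $r$-isolated list, since deleting data cannot decrease a width. The fresh pair therefore has width above $r$ with probability at most $KQ\beta^2/(r^2m_j)$.

This also bounds the expected fraction of $\mathcal U(x)$ that survives the phase, for fresh $x$, where the fraction is zero if $\mathcal U(x)$ is empty. Since $2^J>K$, failure requires more than half to survive some phase. By Markov's inequality,
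$$\mathbb P(\text{stage }j\text{ fails at }x)\le\frac{2JKQ\beta^2}{r^2m_j}\le4J\beta^2\rho\,2^j.\tag{5}$$

Prices within a phase do not depend on that phase's noise, and $x_t$ is independent of all completed phases. Each estimate at $x_t$ thus errs by more than its width with probability at most $2e^{-\beta^2/2}=2T^{-4}$. With probability at least $1-2T^{-2}$, none does.

On this event, the best grid price survives, and a successful stage $j$ leaves only prices within $8\cdot2^{-j}$ of its revenue. Suppose $t$ lies in stage $j$, and let $k-1$ be the last successful stage at $x_t$, or zero if there is none. The loss against the grid is at most $16\cdot2^{-k}$. Either $k=j$, or stage $k$ failed.

The grid itself loses at most $3\rho$. By (5), the expected loss is $O(2^{-j}+jJ\beta^2\rho)$. Summing over $O(\log T)$ stages, of length at most $Jm_j$ each and $T$ in total, gives $\widetilde O(T\rho)$. Q.E.D.

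### A.2. Proof for Lemma 2

Put $K=\lceil1/w\rceil$, $m=\lceil\log T\rceil$ and $\rho=w/(16mB)$. Let $\phi_k$ be the tent of height one on the $k$th of $K$ equal price segments. Draw $k(e)\in[K]$ independently and uniformly. Use standard Gaussian noise and set
$$g_i(p,s)=\frac1p\Big(\frac14+\rho\sum_e\phi_{k(e)}(p)\,y_i^e(s)\Big).$$

**Admissibility.** Fix a feature, a price segment and an interval from property 3. The number of contributing needles is a sum of independent indicators with mean at most one. It reaches $m$ with probability at most $1/m!$.

Outside an event of probability $T^3/m!=o(1)$, all these counts are below $m$. Then $|g_i|\le5/16$, its Lipschitz constant in $s$ is at most $1/16$, and that in $p$ is at most $5/16+2Kw/16<1$.

**Information.** Fix $e$ and the assignments of the other needles. Let $\mathbb P_k$ be the law of the observations when $k(e)=k$, and $\mathbb P_0$ their law with needle $e$ removed. Let $N_k$ count the periods with $F^e(x_t)\ne0$ and price in segment $k$. Then
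$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\tfrac12\rho^2\mathbb E_0N_k,\qquad\sum_k\mathbb E_0N_k=T\,\mathcal P(F^e\ne0).$$

For $t\le T+1$, consider the probability that $p_t$ lies in segment $k(e)$, given $F^e(x_t)=1$. Average it over the prior and over $e$. Since $\sum_e\mathcal P(F^e\ne0)\le1$, the inequalities of Pinsker and Jensen bound this average by
$$\frac1K+\sqrt{\frac{\rho^2T}{4KM}}\le\frac12.$$

Missing the segment loses $\rho$, so the prior expected loss in each period is at least $\rho/8$. No period loses more than $\rho$. Discarding the inadmissible draws therefore leaves at least $\rho/16$. Q.E.D.

### A.3. Proof for Theorem 1

**Upper bound.** Duplicating a feature reduces $n=1$ to $n=2$. Take $Q=T^{1/4}\log^4T$, and divide each feature range into $N=\lceil T^{1/4}\rceil$ equal bins. A list of contexts is then a bipartite multigraph on the bins.

Any $4N$ edges contain a subgraph of minimum degree at least three, and hence a cycle of length at most $\ell=2\log_2(2N)+2$. From a list of length at least $4Nm$, remove a maximal subgraph without such cycles, $m$ times in succession. Some edge remains. By maximality, its endpoints are joined by $m$ edge-disjoint paths of odd length less than $\ell$.

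The alternating sum along each path reproduces, at this edge, every additive function with binwise constant components. Averaging the paths gives weights with $\|c\|_1\le\ell$ and $\|c\|_2^2\le\ell/m$. The width is therefore at most
$$(1+\ell)/N+\beta\sqrt{\ell/m}.$$
For $r\in[\rho,1]$ and $m=\lceil4\ell\beta^2/r^2\rceil$, this is at most $r$. Since $4Nm\le Q\beta^2/r^2$, Lemma 1 applies.

**Lower bound.** Take $w=T^{-1/4}/2$ and $M=\lfloor1/(3w)\rfloor$ disjoint intervals of length $3w$. Let $y_1^e$ be the trapezoid on interval $e$ that equals $n$ on its middle third, and set the other components to zero. For a uniform first feature, this is an $(M,w,n)$-needle family. Apply Lemma 2. Q.E.D.

## Appendix B. Proofs for Statements in Section 3

### B.1. Proof for Lemma 3

Take a maximal hypergraph satisfying the degree and cycle conditions. At most $(n\Delta)^{2h+1}$ vertices lie within distance $4h+2$ of any vertex.

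Suppose every part has more than $N/2$ vertices of degree below $\Delta$. Since $n(n\Delta)^{2h+1}\le N/2$, we can choose one such vertex per part, at pairwise distances above $4h+2$. Adding this edge contradicts maximality. Some part thus has at least $N/2$ vertices of degree $\Delta$. Q.E.D.

### B.2. Proof for Theorem 2

Choose
$$h=\Big\lfloor\sqrt{\frac{\log T}{8\log b}}\Big\rfloor-2\ge2,\qquad w=\Big(\frac{\Delta}{12T}\Big)^{1/4},$$
with $\Delta$ and $N$ as in Lemma 3. Since $n\le b^2$,
$$\log(\Delta^5N^4)\le8(h+2)^2\log b\le\log T.$$
Consequently $\Delta N\le1/w$. Take $\lfloor1/(3wN)\rfloor\ge1/(6wN)$ disjoint copies of the hypergraph. Together they have $M\ge\Delta/(12w)=w^3T$ edges.

In feature $i$, give each vertex of part $i$ its own interval of length $3w$. Place its edges in the middle third, at spacing $w/\Delta$. This turns every edge into a context. Let $\mathcal P$ be uniform on these contexts.

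For an edge $e$, define $y_i^e$ by trapezoids on the vertex intervals, whose middle thirds take the values of Section 3.2. For each edge $f$ at distance $2h+2$, subtract a tent of height $(-1/b)^h$ and half-width $w/\Delta$. Center it at the coordinate of $f$ in the interval of its vertex nearest to $e$. The tent stays within that interval and vanishes at every other context.

By (3), $F^e$ is now the indicator of $e$ on the support of $\mathcal P$. Its components are bounded by two and are $(3/w)$-Lipschitz. Each interval is used by at most $\Delta N\le1/w$ needles, namely those of its own copy.

Lemma 2 with $B=3$ gives regret $\Omega(T^{3/4}\Delta^{1/4}/\log T)$. Finally,
$$\Delta^{1/4}\ge b^{-3/4}\exp\sqrt{\log b\,\log T/128}.\qquad\text{Q.E.D.}$$

## Appendix C. Proofs for Statements in Section 4

### C.1. Proof for Lemma 4

Put
$$h_1=\lceil a\Lambda/\log b\rceil,\qquad h_2=\lceil2\theta h_1\rceil,\qquad h=h_1+h_2.$$
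For $l\le h$, let $\Delta_l$ be the largest power of two not exceeding $Ab^{1-l}$. Partition the products into blocks of $\Delta_l$ consecutive ranks in feature $i$. Let $E_i^l$ average within these blocks, and let $E_0$ average over the catalog.

Write $\lambda_l=\log S/\sqrt{\Delta_l}$. Summing an arithmetic progression gives
$$\sum_{l=2}^{h_1}\log\Delta_l=(2a'/a-1)\Lambda^2/4+O(\Lambda).$$
Hence, for small $\theta$ and some constant $\xi>0$,
$$\lambda_l\le e^{-(a'-a)\Lambda/4},\qquad\prod_{l=2}^{h_1}\lambda_l\le S^{-1/2-\xi}.\tag{6}$$

**Step 1: Mixing.** We use Corollary 10.3 of Mackey et al. (2014). Let $(X_{kk'})_{k,k'\in[S]}$ be Hermitian $d\times d$ matrices with total sum zero and norms at most $\bar x$. For a uniform permutation $\pi$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_kX_{k\pi(k)}\Big)\ge s\Big)\le d\exp\Big(\frac{-s^2}{12\sigma^2+4\sqrt2\,\bar xs}\Big),\qquad\sigma^2=\frac1S\Big\|\sum_{k,k'}X_{kk'}^2\Big\|.$$

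Apply this to the Hermitian dilations of the outer products of columns of $E_i^{l-1}-E_0$ and $E_j^l-E_0$, each written in its own rank coordinates. These columns sum to zero, and both $\bar x$ and $\sigma^2$ are at most $1/\Delta_l$. With probability tending to one,
$$\|E_i^{l-1}E_j^l-E_0\|\le\lambda_l\qquad(i\ne j,\ 2\le l\le h).\tag{7}$$
The rest of the proof is deterministic.

A *word* is a product $E_{i_1}^1\cdots E_{i_l}^l$ whose consecutive indices differ. By idempotence, a word of length at least two, minus $E_0$, is the product of the corresponding matrices in (7). Every row of a word therefore has Euclidean norm at most
$$S^{-1/2}+\Delta_1^{-1/2}\prod_{s=2}^l\lambda_s.\tag{8}$$

**Step 2: Expansion.** For part (a), set $\Omega=[S]$ and $\Gamma=1$. For part (b), set $\Gamma=2nhe^{\theta^2\Lambda}$ and repeatedly empty any block in which $\Omega$ has density below $1/\Gamma$. This removes at most $nhS/\Gamma$ products, so at least $Se^{-\theta^2\Lambda}/2$ remain. Keep the name $\Omega$.

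Let $\bar E_i^l$ average within the intersections of blocks with $\Omega$. Entrywise, $\bar E_i^l\le\Gamma E_i^l$. Write $H=\sum_iv_i$ on $\Omega$, where $v_i(e)=y_i(x^e(i))/n$. Lipschitz continuity gives, in supremum norm,
$$v_i=\bar E_i^lH-\sum_{j\ne i}\bar E_i^lv_j+O(\Delta_l/S).$$

Substitute this identity successively for $l=1,\dots,h$. For the stacked vector $v=(v_i)_i$, we obtain
$$v=GH+Pv+O(hA/S).\tag{9}$$
The $i$th block of $G$ is the sum of all barred words beginning with $i$, with sign $(-1)^{l-1}$ at length $l\le h$. The remainder is
$$(Pv)_i=(-1)^h\sum_{i=i_1\ne i_2\ne\cdots\ne i_{h+1}}\bar E_{i_1}^1\cdots\bar E_{i_h}^h\,v_{i_{h+1}}.$$

For small $\theta$, we have $b\Gamma\lambda_l\le1/2$ and $h(b\Gamma)^h\le S^{1/4}$. By (8), the rows of $G$ have Euclidean norm $O(\Gamma/\sqrt A)$.

**Step 3: Part (a).** Let $P_0$ be obtained from $P$ by subtracting $E_0$ from every word. By (6) and (7),
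$$\|P_0\|_{\infty\to\infty}\le b^h\sqrt S\prod_{l=2}^h\lambda_l\le\tfrac12.$$
Apply (9) to the centered components, on which $P=P_0$. Invert $I-P_0$ and sum the components. This gives
$$H-E_0H=G'(H-E_0H)+O(hA/S),$$
where $G'$ does not depend on $H$ and has row norms $O(A^{-1/2})$. The rows of $E_0+G'(I-E_0)$ are the required weights.

**Step 4: Few large singular values.** For part (b), put $\eta=e^{-\theta\Lambda}$. We claim that, for $i\ne j$, the matrix $\bar E_i^{l-1}\bar E_j^l$ has at most $4\Gamma^2/\eta^4$ singular values above $\eta$.

Suppose it has $q\ge1$. Collect the corresponding orthonormal left and right singular vectors into maps $U,V:\Omega\to\mathbb R^q$. These are constant on their respective blocks, and $\sum_\Omega\langle U,V\rangle\ge\eta q$. Extend them blockwise to $[S]$, by zero on blocks missing $\Omega$. Then $\sum_{[S]}UU^\top\preceq\Gamma I$, and likewise for $V$.

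Put $X=UU^\top/\|U\|$ and $Y=VV^\top/\|V\|$, with $0/0=0$. By Cauchy–Schwarz,
$$\sum_{[S]}\langle X,Y\rangle\ge\sum_\Omega\frac{\langle U,V\rangle^2}{\|U\|\|V\|}\ge\eta^2q.$$
Moreover,
$$\Big\|\sum_{[S]}X\Big\|_F^2\le\sum_{e,f}|\langle U(e),U(f)\rangle|\le S\Big\|\sum_{[S]}UU^\top\Big\|_F\le S\Gamma\sqrt q,$$
and $\sum_{[S]}\|X\|_F^2\le\Gamma q$. The same bounds hold for $Y$. Applying (7) to each matrix entry gives
$$\eta^2q\le\Gamma\sqrt q+\lambda_l\Gamma q.$$
For small $\theta$, (6) gives $\lambda_l\Gamma\le\eta^2/2$, which proves the claim.

**Step 5: Part (b).** Factor each word of $P$ into its first $h_1$ factors and the $h_2$ pairs $\bar E_{i_{l-1}}^{l-1}\bar E_{i_l}^l$ with $l>h_1$. By Step 4, the product of these pairs is a matrix of norm at most $\eta^{h_2}$, plus one of rank at most $4h_2\Gamma^2/\eta^4$. Split $P=P_0+P_1$ accordingly.

By (6) and (8), the product of the first $h_1$ factors has row norms at most $2\Gamma^{h_1}S^{-1/2}$. Hence
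$$\|P_0\|_{\infty\to\infty}\le2b^h\Gamma^{h_1}\eta^{h_2}\le\tfrac12.$$
Each low-rank factor, and the component on which it acts, depends only on the last $h_2+2$ indices. Counting row spaces gives
$$\operatorname{rank}P_1\le q':=4n^{h_2+2}h_2\Gamma^2/\eta^4=e^{O(\theta\Lambda)}.$$

Invert $I-P_0$ in (9) and sum the components. We get
$$H=G'H+z+O(hA/S),$$
where $G'$ has row norms $O(\Gamma/\sqrt A)$ and $z$ lies in a fixed space of dimension at most $q'$.

Let $\Pi$ project orthogonally onto that space, and choose $e$ with $\Pi_{ee}\le q'/|\Omega|$. Row $e$ of $\Pi$ has Euclidean norm at most $\sqrt{q'/|\Omega|}$, and $\ell_1$ norm at most $\sqrt{q'}$.

Multiplying the last identity by $I-\Pi$ removes $z$. Row $e$ of $\Pi+G'-\Pi G'$ therefore has bias at most $e^{O(\theta\Lambda)}A/S$ and Euclidean norm at most $e^{O(\theta\Lambda)}A^{-1/2}$. In particular, its entry $c_e$ has magnitude at most $1/2$. Delete that entry and divide by $1-c_e$. Q.E.D.

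### C.2. Proof for Lemma 5

We return to the notation of Section 4.2. Here $h=\Theta(\Lambda)$ and $\sum_{l<h}\log\Delta_l=(a'/a)^2\Lambda^2/4+O(\Lambda)$. For some constant $\delta>0$, it follows that
$$\prod_{l<h}4n\Delta_l\le S^{1-\delta}.\tag{10}$$

Consider constraints $|\pi_i(f)-\pi_i(f')|\le d$ on at most $S/2$ specified products. If they form a forest in each feature, they all hold with probability at most $\prod(4d/S)$, as is seen by exposing ranks along each tree. We call this the *forest bound*.

Fix $e$. By Markov's inequality, it suffices to show that $e$ has the required property with probability $1-o(1)$.

**Step 1: No walk returns near itself.** Call $e$ *good* if every walk from $e$, of any length $l$, satisfies
$$|\pi_i(f_l)-\pi_i(f_s)|>h^2A\quad\text{for all }s<l\text{ and }i\text{ with }(s,i)\ne(l-1,i_l).$$

A shortest violating walk has distinct products. Indeed, an earlier repetition would already be a violation. If $f_l=f_s$, then $f_{l-1}$ is within $A$ of $f_s$ in feature $i_l\ne i_{l-1}$, which is again a shorter violation.

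The steps of this walk thus form a matching in each feature. Adding the violating constraint leaves a forest. By the forest bound and (10), $e$ fails to be good with probability at most $S^{-\delta+o(1)}$.

**Step 2: Few cycles among walks with nearby ends.** Consider $k$ walks of length $l$ from $e$, with last feature different from $i$. Let $f^*$ be the end of the first, and suppose all ends are within $2A$ of $f^*$ in feature $i$. Append to each walk a closing step to $f^*$ in that feature.

Process the steps in order. In each feature, the steps processed so far partition the products seen into connected *clusters*, including singletons. Call a step:

- *new* if it reaches an unseen product;
- *merging* if it reaches a seen product in a different cluster of its feature;
- *idle* otherwise.

The new and merging steps form a forest in each feature. The incidence graph of products and clusters is connected, and its cycle space has dimension equal to the number of merging steps.

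Any walk after the first that has a non-idle step has a merging step. To see this, suppose it has a new step and consider the last one. The next step uses another feature, in which the new product is still a singleton, and so is merging.

Put $m=\lceil2/\delta\rceil$. Call the configuration *bad* if $k\le m+1$, every walk after the first has a merging step, and there are $j\ge m$ merging steps in total.

A pattern specifies $l,i,k$, the feature of each step, and the earlier product reached by each step that is not new. There are $e^{O(h\log h)}=S^{o(1)}$ patterns. By the forest bound, (10) and $k\le j+1$, the expected number of realizations of a bad pattern is at most
$$S^{k(1-\delta)}(8A/S)^j\le S(8AS^{-\delta})^j\le S^{-1+o(1)}.$$
Thus, with probability $1-o(1)$, no bad configuration exists.

**Step 3: Counting.** Suppose that $e$ is good and that no bad configuration exists. Fix $l,i,z$ and consider the walks in the lemma. Start with one, and keep adding a walk that has a non-idle step. The process stops with fewer than $m$ merging steps, since otherwise it creates a bad configuration.

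Every walk under consideration now traces a route in the incidence graph from $e$ to the $i$-cluster of $f^*$. Different walks give different routes. Each cluster has rank diameter at most $2(m+1)hA\le h^2A$, so goodness implies that no route repeats a product or a cluster.

Simple paths with the same endpoints differ by elements of the binary cycle space. There are therefore at most $B_0=2^m$ routes. Q.E.D.

### C.3. Proof for Theorem 3

**Lower bounds.** Let $\omega_l(f)$ be the total weight of walks of length $l$ from $e$ to $f$. Evaluate (4) at product $f$ and sum over features.

At level $l$, walks ending at $f$ contribute $b\,\omega_l(f)$ if $l\ge1$, and $n\mathbf 1\{f=e\}$ if $l=0$. Walks ending elsewhere contribute $-b\,\omega_{l+1}(f)$. Since $\omega_h=0$, the sum telescopes, and
$$F^e(x^f)=\mathbf 1\{f=e\}.$$

Retain the $M\ge S/2$ products given by Lemma 5. As a function of $z$, every term of (4) has slope at most $b^{-l}/\Delta_{l+1}=1/A$ in absolute value. Hence $|y_i^e|\le2B_0$, and $y_i^e$ is $(hB_0S/A)$-Lipschitz.

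Now count walks backwards using (10). In a given feature, at most $h(2A+2)S^{1-\delta}\le S/A$ needles use any interval of length $1/S$. Lemma 2 thus applies with
$$B=2hB_0,\qquad w=\min\{A/S,\ (S/2T)^{1/3}\}.$$
Letting $a'\uparrow a$, both $R^*/T$ and $L^*$ are at least
$$T^{-1/4}\exp\big((\min\{u/3,a-u\}-o(1))\Lambda\big).$$

Because $u>0$, the trapezoids of Appendix A.3 also form a needle family for $\mathcal P_S$. They give $L^*=\widetilde\Omega(T^{-1/4})$. This proves the lower bounds in (a) and (c).

**Upper bound in (a).** No product occurs more than $2\beta^2/r^2$ times in an $r$-isolated list. Otherwise, averaging its other occurrences would give width at most $r$. Apply Lemma 1 with $Q=2S$.

**Part (b).** Choose $a<a'<4u/3$ and a small $\theta>0$, and put $Q=4Se^{-\theta^2\Lambda}$. Suppose that an $r$-isolated list has length above $Q\beta^2/r^2$, where $\rho\le r\le1$.

Products occurring at least $m_0=Q\beta^2/(2Sr^2)$ times account for at least half of the list. By the multiplicity bound just proved, there are at least $Q/4$ such products. Apply Lemma 4(b) to them, and spread each weight equally over that product's occurrences. Some entry then has width at most
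$$e^{C\theta\Lambda}\frac AS+\frac{\beta e^{C\theta\Lambda}}{\sqrt{Am_0}}.$$

For small $\theta$, the first term is at most $\rho/2$, because $a'-u<u/3$. The second is at most $r/2$, because $a'>0$. This contradicts isolation. Lemma 1 gives (b), with $\epsilon=\theta^2/4$.

**Upper bound in (c).** Cycle each product through a uniform grid of $K$ prices. With probability at least $1-Se^{-T/(8S)}$, every product–price pair is observed at least $\lfloor T/(2SK)\rfloor$ times. Pricing greedily from the sample means, with $K=\lceil(T/S)^{1/3}\rceil$, gives terminal loss $\widetilde O((S/T)^{1/3})$.

Alternatively, take $K=\lceil T^{1/4}\rceil$ and $a'>\max\{a,u\}$. At each price, combine the sample means using the weights of Lemma 4(a). Greedy pricing now has terminal loss
$$\widetilde O\Big(\frac1K+\frac AS+\sqrt{\frac{SK}{TA}}\Big)=T^{-1/4}e^{(a'-u+o(1))\Lambda}.$$
Let $a'\downarrow\max\{a,u\}$ and take the better of the two rules. Q.E.D.
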